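# The price of democracy: Bit depth, erasures, and compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive measurements are valued for being *democratic*: recovery depends on how many of them arrive, and not on which ones. We determine how many bits per measurement this property requires. Consider any system, linear or not, of $M$ exchangeable $B$-bit measurements of a signal in a metric space. For each signal, with probability $3/4$, the system must attain a prescribed error $\varepsilon_m$ from its first $m$ measurements, for all $m$ at once, even after an adversary deletes a fraction $\eta\le 1/2$ of them. We show that the least $B$ is given by an explicit chaining functional, up to absolute constants in the bit depth and in the error. We then evaluate the functional for weak $\ell_p$ balls in $\mathbb R^N$, where $0<p<1$, $N\ge M^2$ and $M/\log N$ is large. There, every democratic system that follows the error curve of compressive sensing needs on the order of $\log(M/\log N)$ bits per measurement. For small $\eta$, a Gaussian matrix with a saturating uniform quantizer attains this bound.

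*Keywords:* Compressive sensing; Quantization; Democracy; Multiple description coding; Generic chaining

## 1. Introduction

A digital acquisition system turns a signal into a list of words of $B$ bits each. In a conventional compressed representation these words have very different roles. The first ones carry the outline of the signal, and the later ones are of little use without them. This is efficient when the words arrive in order, and fragile when some are dropped by a network or spoiled by saturation.

*Compressive sensing* (CS) offers an alternative. Its measurements are statistically interchangeable, so the error falls steadily as more are received [2]. Laska, Boufounos, Davenport and Baraniuk [1] proved a strong form of this *democracy*, in which the lost measurements may be chosen by an adversary. They used it to justify discarding saturated measurements, and they proposed CS as a fountain code or multiple description code.

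Unfortunately, quantized CS spends more bits than a good compressor does [3]. The loss could be a defect of linear measurements and scalar quantizers, or it could be the cost of democracy itself. Calderbank and Daubechies [4] proved that democracy has a cost for coarse quantization schemes in which all bits receive equal weight. Their result does not address arbitrary encoders and decoders.

In this paper we determine the cost, up to constants, for every signal class and every nonincreasing error curve. We allow arbitrary exchangeable measurements and place no limit on computation. The receiver obtains $m$ of the $M$ measurements at random, and an adversary then deletes a fraction $\eta\le1/2$ of those. For each signal, the whole error curve must hold with probability $3/4$.

The answer, Theorem 1, is an accounting rule. Describe the signal in successively finer stages.

> A stage of $\ell$ bits that must be readable from $k$ measurements costs $\eta^2+\ell/k$ bits in every measurement.

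The least bit depth is one plus the total cost of the best such description, up to absolute constants in the bit depth and the error. The term $\ell/k$ is familiar from layered coding. The term $\eta^2$ is a fixed charge for each stage, and it separates adversarial from random loss. For fixed $\eta>0$ it implies that every $B$-bit system is matched, up to constants, by one with only $O(B)$ levels of quality per signal. Theorem 2 gives guarantees that are uniform over signals, at a stated extra cost.

Theorem 3 applies the rule to the compressible signals of [1], with $0<p<1$, $N\ge M^2$ and $L=M/\log N$ large. For small $\eta$, the system of [1] is an order-optimal democratic code. Its roughly $\log L$ bits per measurement are needed by every democratic system with the same error curve. If $B$ and $\eta>0$ are held fixed, then the number of measurements must be inflated by a power of $L$.

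The paper is organized as follows. Section 2 reviews earlier work and collects tools. Section 3 states the main theorem and constructs democratic systems. Section 4 proves the matching lower bound. Section 5 treats compressible signals, and Section 6 discusses what remains open.

## 2. Background

Logarithms are to base 2, $[m]=\{1,\dots,m\}$, and $\mathbb B(x,t)$ is a closed ball. The positive constants $c,C$ may change from line to line. They are absolute until Section 5.

### 2.1. Compressive sensing (CS)

A matrix $A$ has the *restricted isometry property* (RIP) of order $K$ with constant $\delta$ if $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $K$-sparse $x$. We write $x_K$ for a best $K$-term approximation of $x$. We need two standard results.

* **(F1)** [9] There are $c_1,c_2>0$ with the following property. If $1\le K\le c_1t/\log N$ and $t\le N$, a $t\times N$ matrix with independent $\mathcal N(0,1/t)$ entries has the RIP of order $2K$ with constant $1/3$, except with probability $2e^{-c_2t}$.
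* **(F2)** [10] If $A$ has that RIP and $\|Ax-y\|_2\le\xi$, then a minimizer $\hat x$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\xi$ obeys $\|\hat x-x\|_2\le C(\xi+\|x-x_K\|_1/\sqrt K)$.

### 2.2. Multiple description coding

In priority encoding transmission [6] and symmetrical multilevel diversity coding [7], a message of $\ell_k$ bits must be recovered exactly from any $k$ packets. The optimal packet length is asymptotically $\sum_k\ell_k/k$.

The closest lossy result we know is that of Tian, Mohajer and Diggavi [8]. For a memoryless Gaussian source, they show that such layering is within $1.48$ bits per source symbol of optimal. They also obtain additive gaps for other memoryless sources under squared error. These gaps grow with the dimension when counted per signal, so they do not resolve measurements of a few bits. Moreover, the packets in [8] grow without bound, which hides any fixed charge per stage. Multiple description schemes built on CS are studied in [5].

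### 2.3. Probabilistic tools

Besides Hoeffding's inequality, we use three facts.

* **Fano's inequality.** If $T$ is uniform on $[n]$ and a randomized guess based on $U$ equals $T$ with probability $P$, then $P\log n\le I(T;U)+1$.
* **Marton's inequality** [11]. Let $P$ and $Q$ be laws on words of length $t$ over a finite alphabet, with $Q$ a product law. They have a coupling in which the expected fraction of unequal coordinates is at most $\sqrt{D(P\|Q)/(2t)}$.
* **The maximal inequality.** If $e_1,\dots,e_t\ge0$ are exchangeable, then $\mathbb P\big(\max_u (e_1+\dots+e_u)/u>a\big)\le\mathbb Ee_1/a$. This is Doob's inequality for the reverse martingale of averages.

## 3. Signal recovery from democratic measurements

### 3.1. Democracy at a finite bit depth

Let $(\mathcal X,d)$ be a nonempty metric space. An *error curve* is a sequence $\varepsilon_1\ge\dots\ge\varepsilon_M>0$.

A *$B$-bit system* is a random tuple $F=(f_1,\dots,f_M)$ of maps $\mathcal X\to\{0,1\}^B$ whose law is invariant under permutations. A matrix with i.i.d. rows followed by a scalar quantizer is one example. Any fixed encoder whose $M$ outputs arrive in random order is another. A *decoder* receives $F$, an integer $m$, a set $\Gamma\subset[m]$ and the values $(f_i(x))_{i\in\Gamma}$, and returns a point of $\mathcal X$. We assume that the events below are measurable.

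**Definition 1.** Call $\Gamma\subset[m]$ *admissible* if $|\Gamma|\ge(1-\eta)m$. A system is *$(\varepsilon,\eta)$-democratic* if it has a decoder with the following property. For each $x\in\mathcal X$, with probability at least $3/4$, the output is within $\varepsilon_m$ of $x$ for all $m\le M$ and all admissible $\Gamma\subset[m]$. The system is *uniformly* democratic if one event of probability at least $3/4$ serves all $x$.

Let $B_\eta(\mathcal X,\varepsilon)$ be the least integer $B\ge1$ for which an $(\varepsilon,\eta)$-democratic system exists. The case $\eta=0$ corresponds to the weak democracy discussed in [1], and $\eta>0$ to the strong form.

We compare this quantity with ordinary compression. A *codebook* is a sequence $Z=(z_1,z_2,\dots)$ in $\mathcal X$. The number of bits needed to describe $x$ to accuracy $t$ is
$$\ell_Z(x,t)=\inf\{\log n:\ d(x,z_n)\le t\}.$$
A *chain* is a sequence of integers $1=k_0<k_1<\dots<k_R=M+1$. Its $r$th *link* serves the receivers with $k_r\le m<k_{r+1}$.

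**Definition 2.** For $\tau\ge0$, let
$$\Lambda_\tau(\mathcal X,\varepsilon)=\inf_Z\ \sup_{x\in\mathcal X}\ \min_{\text{chains}}\ \sum_{r=0}^{R-1}\left(\tau+\frac{\ell_Z(x,\varepsilon_{k_{r+1}-1})}{k_r}\right).\tag{1}$$
We call the sum the *cost* of the chain.

The supremum is taken after the sum over scales, as in Talagrand's generic chaining [12]. See [13] for the relation between chaining and variable-length codes.

**Theorem 1.** *For every nonempty metric space $\mathcal X$, every error curve $\varepsilon$, and every $\eta\in[0,1/2]$,*
$$c\,\big(1+\Lambda_{\eta^2}(\mathcal X,36\varepsilon)\big)\ \le\ B_\eta(\mathcal X,\varepsilon)\ \le\ C\,\big(1+\Lambda_{\eta^2}(\mathcal X,\varepsilon)\big).\tag{2}$$
*The constants are absolute, and the upper bound is attained with i.i.d. measurements.*

Call a chain *dyadic* if $k_0,\dots,k_{R-1}$ are powers of two.

**Lemma 1.** *Every chain can be replaced by a dyadic chain of at most twice the cost.*

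**Proof.** Round $k_0,\dots,k_{R-1}$ down to powers of two and remove repetitions. Compare the new link starting at $2^j$ with the last old link starting in $[2^j,2^{j+1})$. The new link ends no later, and its starting point is at least half as large. □

### 3.2. Recovery via superposition

We now prove the upper bound in (2). We lift the signal to a sparse vector with at most one entry per link, plus a normalizing entry, and take one-bit compressive measurements of the lift. This combines superposition coding [14] with correlation decoding of signs [15].

**The encoder.** Assume that $\Lambda=\Lambda_{\eta^2}(\mathcal X,\varepsilon)$ is finite. Fix $Z$ so that every $x$ has a dyadic chain of cost at most $2\Lambda+2$. Let $n_r$ be the first index with $d(x,z_{n_r})\le\varepsilon_{k_{r+1}-1}$, and put
$$w_r=\eta^2+\frac{\log n_r}{k_r}+\frac2{\sqrt{k_r}}.$$
Then $\sum_rw_r\le W:=2\Lambda+9$.

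Define a nonnegative sequence $\psi=\psi(x)$ by $\psi_n^2=\sum_{r:n_r=n}w_r$ for $n\ge2$, and choose $\psi_1$ so that $\|\psi\|_2^2=W$. Let $B$ be the least odd integer above $(100\pi)^2W$. With independent standard Gaussian sequences $g^{i,b}$, set
$$f_i(x)=\big(\operatorname{sign}\langle g^{i,b},\psi(x)\rangle\big)_{b\le B}.$$

**The statistics.** Fix $n\ge2$ and let
$$S_i=\sum_{b\le B}\operatorname{sign}\langle g^{i,b},\psi\rangle\,\operatorname{sign}g^{i,b}_n.$$
The summands are independent signs with mean $\beta=\frac2\pi\arcsin(\psi_n/\sqrt W)$. Thus $\beta=0$ if $\psi_n=0$, and always $\sqrt B\beta\ge200\psi_n$.

Write $B=2h+1$. The derivative of $\mathbb E\operatorname{sign}S_i$ with respect to $\beta$ is $B\binom{2h}h4^{-h}(1-\beta^2)^h$. It is at least $\sqrt B/3$ when $\beta^2\le1/B$. Hence
$$\mathbb E\operatorname{sign}S_i\ge\tfrac13\min(1,200\psi_n).\tag{3}$$

**The tests.** Fix $m$ and let $a=(\eta^2+\log(nm)/m)^{1/2}$. We give a test that rejects $n$ if $\psi_n=0$ and accepts $n$ if $\psi_n\ge a$. It is correct for all admissible $\Gamma$, except with probability $2^{-3ma^2}\le(nm)^{-3}$.

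If $a\le1/27$, accept when $\sum_{i\in\Gamma}\operatorname{sign}S_i>4am$. The sum over all of $[m]$ has mean zero in the first case, and mean at least $9am$ in the second by (3). It deviates by more than $3am$ in the harmful direction with probability at most $e^{-9ma^2/2}$. Deletions change it by at most $\eta m\le am$.

If $a>1/27$, let $i$ vote for $n$ when $S_i>100a\sqrt B$, and accept when $\Gamma$ contains more than $m/4$ votes. In either case each index decides wrongly with probability at most $e^{-5000a^2}$. The probability that at least $m/4$ indices do so is at most $2^me^{-1250ma^2}\le2^{-3ma^2}$. Otherwise the test is correct, because at most $m/2$ indices are deleted.

**The decoder.** Output $z_n$ for the largest accepted $n$, or $z_1$ if there is no such index. Since $\sum_{n\ge2,m\ge1}(nm)^{-3}<1/4$, all tests are correct with probability at least $3/4$.

On that event every accepted index is one of the $n_r$. Suppose that $k_r\le m<k_{r+1}$. If $n_r\ge2$, then $n_r$ is accepted, since $(\log m)/m\le2/\sqrt{k_r}$ gives $\psi_{n_r}\ge a$. The indices $n_r$ are nondecreasing in $r$. The output is therefore $z_{n_{r'}}$ for some $r'\ge r$, which is within $\varepsilon_m$ of $x$. □

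### 3.3. Recovery of all signals at once

Guarantees based on the RIP hold for all signals simultaneously. The next result provides this in general. Its second part allows the entire received set to be chosen adversarially.

**Theorem 2.** *Let $\mathcal X$ and $\varepsilon$ be as in Theorem 1.*

*(i) There is a uniformly $(\varepsilon,1/2)$-democratic system with $B\le C(\Lambda_1(\mathcal X,\varepsilon)+\log\log4M)$, provided that this bound is finite.*

*(ii) Let $B^*$ be the least bit depth of deterministic maps $f_1,\dots,f_M$ such that every nonempty $\Gamma\subset[M]$ recovers every $x$ to within $\varepsilon_{|\Gamma|}$. Then*
$$c\,\Lambda_0(\mathcal X,36\varepsilon)\le B^*\le C\big(\Lambda_0(\mathcal X,\varepsilon)+\log^22M\big).$$

Since $\Lambda_1\le\eta^{-2}\Lambda_{\eta^2}$, part (i) matches Theorem 1 for fixed $\eta>0$, apart from the term $\log\log4M$.

**Proof.** The lower bound in (ii) follows from Theorem 1 by ordering the maps at random.

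For the upper bounds we adapt [6]. Take $\tau=1$ in (i) and $\tau=\lceil\log2M\rceil$ in (ii). Fix $Z$ so that every $x$ has a dyadic chain of cost at most $3\Lambda_\tau$, and define $n_r$ as above. Let $H=\lceil C(\Lambda_\tau+\log\log4M)\rceil$, and set
$$b_0=2H,\qquad b_r=\tau+\lceil(\log n_r+H)/k_r\rceil\quad(r\ge1).$$
For large $C$ we have $\tau\le b_r\le2H$, and $H$ bits can hold either an end mark or a pair $(k_{r+1},b_{r+1})$. Also $\sum_rb_r=O(H)$.

Form message $r$, of $b_rk_r$ bits, from this header and the index $n_r$. Each measurement concatenates one code symbol for each message and is padded with zeros. The decoder reads the messages in turn as long as $k_r\le m$, using each header to locate the next symbol. It outputs the last $z_{n_r}$ found. It remains to choose the codes.

In (ii), use a Reed–Solomon code of dimension $k_r$ over the field with $2^{b_r}\ge M$ elements. Any $k_r$ symbols determine the message. A dyadic chain has at most $\log2M$ links, so $\Lambda_\tau\le2\Lambda_0+\tau\log2M$.

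In (i), draw an independent uniformly random function $\{0,1\}^{bk}\to\{0,1\}^{16b}$ for each measurement and each pair $(b,k)$. Consider the event that, for some $b$ and some $k\le m$, two distinct messages receive equal symbols at $m/2$ or more positions of $[m]$. Its probability is at most
$$\sum_{m,b\ge1}m\,2^{2bm}\,2^m\,2^{-8bm}\le\sum_{m,b\ge1}2^{-4bm}<\tfrac14.$$
Outside this event, every admissible set determines all messages with $k_r\le m$. □

## 4. Democracy and bit depth

We now prove the lower bound in (2). Fix an $(\varepsilon,\eta)$-democratic $B$-bit system. Our proof has two main steps. We first show that a set of signals with many distinguishable parts has a larger entropy per measurement than one of those parts. This entropy lies between $0$ and $B$, so its total decrease is at most $B$ as we zoom in on a signal. We then turn that budget into a codebook. The second step is modeled on Talagrand's use of growth conditions [12].

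### 4.1. Entropy per measurement

Let $X$ be a finitely supported random signal independent of $F$, and let $Y_i=f_i(X)$. By exchangeability and the fact that conditioning reduces entropy, $H(Y_{t+1}\mid F,Y_{[t]})$ is nonincreasing in $t$. Consequently,
$$\frac{H(Y_{[t]}\mid F)}t\ \text{ is nonincreasing in }t,\qquad H(Y_{t+1}\mid F,Y_{[t]})\le\frac{H(Y_{[t]}\mid F)}t.\tag{4}$$
For nonempty $A\subset\mathcal X$, define
$$h_m(A)=\sup_X\frac{H(Y_{[m]}\mid F)}m,$$
where $X$ ranges over finitely supported signals in $A$. This quantity lies in $[0,B]$. It is nondecreasing in $A$ and nonincreasing in $m$.

**Lemma 2.** *Let $1\le k\le m_i\le M$ for $i\in[n]$. Let $A_1,\dots,A_n$ be nonempty sets with union $A$. Assume that*
$$d(u,v)>2\varepsilon_{\min(m_i,m_j)}\qquad(u\in A_i,\ v\in A_j,\ i\ne j),$$
*and that $h_{m_i}(A_i)>h_k(A)-\delta$ for all $i$. Suppose that either*

*(a) $m_i=k$ for all $i$, or*

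*(b) $m_i\ge2k$ for all $i$, and $\delta\le\eta^2/256$.*

*Then $\log n\le4(k\delta+1)$.*

Part (b) is the source of the fixed charge. The sets need only be distinguishable from $m_i$ measurements, where $m_i$ may be far larger than $k$, and yet their number is controlled by $k$. The proof conditions on a few measurements to bring the others close to a product law, an idea known as pinning [16].

**Proof.** Put $\varphi=h_k(A)$. The hypotheses force $\delta>0$, so $\eta>0$ in case (b). Let $T$ be uniform on $[n]$. Given $T=i$, let $X$ be finitely supported in $A_i$ with
$$H(Y_{[m_i]}\mid F,T=i)\ge m_i(\varphi-\delta),\tag{5}$$
where $(T,X)$ is independent of $F$. Entropies depend on $F$ only through its restriction $F_0$ to the support of $X$, which takes finitely many values.

Set $U=(F_0,Y_{[k]})$. By (4) and (5),
$$I(T;U)=H(Y_{[k]}\mid F_0)-H(Y_{[k]}\mid F_0,T)\le k\delta.$$
By Fano's inequality, it suffices to guess $T$ from $U$ with probability at least $1/4$. Whenever we run the decoder, we draw $F$ from its conditional law given $F_0$.

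In case (a), run the decoder with $m=k$ and $\Gamma=[k]$. By the separation of the sets, it identifies $T$ with probability at least $3/4$.

In case (b), the guess is a fresh sample $T'$ from the conditional law of $T$ given $U$. We analyze it in three steps.

*Step 1: comparison with a product law.* Let $Q_U$ be the product over $k<t\le M$ of the conditional laws of $Y_t$ given $U$. Let $D_i$ be the relative entropy between the law of $(Y_t)_{k<t\le m_i}$ given $(U,T=i)$ and the corresponding marginal of $Q_U$, averaged over $U$ given $T=i$ and divided by $m_i-k$. By exchangeability,
$$D_i=\mathbb E\big[-\log\mathbb P(Y_{k+1}\mid U)\ \big|\ T=i\big]-\frac{H(Y_{[m_i]}\mid U,T=i)}{m_i-k}.$$
The average over $i$ of the first term is $H(Y_{k+1}\mid U)$, which is at most $\varphi$ by (4). For the second term, (5) and $m_i\ge2k$ give
$$H(Y_{[m_i]}\mid U,T=i)\ge m_i(\varphi-\delta)-k\varphi\ge(m_i-k)(\varphi-2\delta).$$
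Hence $\frac1n\sum_iD_i\le2\delta$.

*Step 2: a coupling that is close on every prefix.* Let $V$ have law $Q_U$ given $(U,T)$. For each value of $(U,T)$, couple $(Y_t)_{k<t\le m_T}$ with $(V_t)_{k<t\le m_T}$ by Marton's inequality. By Jensen's inequality, the expected fraction of disagreements is at most $\sqrt\delta$.

Fix $T=i$. Let a permutation of $\{k+1,\dots,m_i\}$ act simultaneously on the coordinates of $F_0$, $Y$ and $V$. This preserves the law of $(U,Y)$. It also preserves the law of $(U,V)$, because the conditional law of $Y_t$ given $U$ is the same function of $(f_1,\dots,f_k,Y_{[k]},f_t)$ for every $t>k$.

We may therefore average the coupling over these permutations. The expected number of disagreements is unchanged, and their indicators become exchangeable given $T=i$. By the maximal inequality, except with probability $2\sqrt\delta/\eta\le1/8$,
$$\#\{t:\ k<t\le m,\ Y_t\ne V_t\}\le\eta m/2\qquad\text{for all }m\le m_T.\tag{6}$$

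*Step 3: the adversary.* Draw $U$, and then draw $T$, $T'$ and $V$ independently given $U$. Use the coupling to draw $Y$ given $(U,T,V)$ and $Y'$ given $(U,T',V)$. Both words begin with the $k$ symbols recorded in $U$. Finally, draw one common $F$ given $F_0$. Then $(F,T,Y_{[m_T]})$ and $(F,T',Y'_{[m_{T'}]})$ each have the law of the true experiment.

With probability at least $3/4$, decoding $Y$ gives a point within $\varepsilon_m$ of some point of $A_T$, for all $m\le m_T$ and all admissible sets. The same holds for $Y'$ and $A_{T'}$. With probability at least $1-2\cdot\frac14-2\cdot\frac18=\frac14$, both statements hold and both words satisfy (6).

On that event let $m=\min(m_T,m_{T'})$, and let $\Gamma$ be the set of positions in $[m]$ where $Y$ and $Y'$ agree. This set is admissible by (6). The decoder receives identical data from the two words, so a single point is within $\varepsilon_m$ of points of both $A_T$ and $A_{T'}$. Thus $T=T'$. □

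### 4.2. From measurements to a codebook

We first select scales among the positive integers of the form $\lfloor M/2^i\rfloor$. Put $\mu_1=1$ and $\rho_j=\varepsilon_{\mu_j}$. Let $\mu_{j+1}$ be the least such integer $u$ with $\varepsilon_u<\rho_j/9$, and stop at $\mu_J$ when there is none. Then $\mu_{j+1}\ge2\mu_j$.

Set $\kappa_j=\lfloor\mu_j/2\rfloor+1$ for $j\le J$, and $\kappa_{J+1}=M+1$. These numbers increase strictly from $\kappa_1=1$. By the minimality of $\mu_{j+1}$ and the stopping rule,
$$\kappa_j\ge\mu_j/2,\qquad\rho_j\le9\,\varepsilon_{\kappa_{j+1}-1}\qquad(j\le J).\tag{7}$$

Define the potentials
$$\varphi_j(x)=h_{\mu_j}(\mathbb B(x,\rho_j))\quad(1\le j\le J),\qquad\varphi_{-1}=\varphi_0=B.$$
They are nonincreasing in $j$. Put $\rho_0=\infty$ and $\theta=\eta^2/256$.

For $x\in\mathcal X$ and $a\in[J]$, we define a *step* with an endpoint $b(x,a)$ and a type $t(x,a)$.

* If some $b\in(a,J]$ satisfies $\varphi_{a-2}(x)-\varphi_b(x)<\theta$, the step is *long*. Its endpoint is the largest such $b$, and its type is $0$.
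* Otherwise the step is *short*. Its endpoint is $a$, and its type is $\lfloor\mu_a(\varphi_{a-2}(x)-\varphi_a(x))\rfloor+1$.

Let $\delta(a,0)=\theta$, and let $\delta(a,t)=t/\mu_a$ for $t\ge1$. For both kinds of step,
$$\varphi_{a-2}(x)-\varphi_{b(x,a)}(x)<\delta(a,t(x,a)).\tag{8}$$

**Lemma 3.** *For every $a\in[J]$, $v\in\mathcal X$ and integer $t\ge0$, there is a set $\mathcal N(a,v,t)$ of at most $2^{4(\mu_a\delta(a,t)+1)}$ points with the following property. Every $x\in\mathbb B(v,4\rho_{a-1})$ with $t(x,a)=t$ is within $4\rho_{b(x,a)}$ of one of these points.*

**Proof.** As long as some such $x$ is not covered, add one whose endpoint is as large as possible. Consider the first $n$ points chosen, $x_1,\dots,x_n$. Their endpoints satisfy $b_1\ge\dots\ge b_n$.

Put $A_i=\mathbb B(x_i,\rho_{b_i})$, $m_i=\mu_{b_i}$ and $k=\mu_a$. For $i<j$ we have $d(x_i,x_j)>4\rho_{b_j}$. Points of $A_i$ and $A_j$ are therefore more than $2\rho_{b_j}=2\varepsilon_{\min(m_i,m_j)}$ apart.

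The union $A$ satisfies $h_k(A)\le\varphi_{a-2}(x_i)$ for every $i$. This is trivial for $a\le2$. For $a\ge3$ it follows from
$$A\subset\mathbb B(x_i,8\rho_{a-1}+\rho_a)\subset\mathbb B(x_i,\rho_{a-2}).$$
By (8), $h_{m_i}(A_i)>h_k(A)-\delta(a,t)$. Lemma 2 now bounds $n$, through part (a) if $t\ge1$ and part (b) if $t=0$. So the procedure stops within the stated number of points. □

**Proof of the lower bound in Theorem 1.** Fix a point $v_{-1}\in\mathcal X$. Given $x$, start from $a_0=1$ and put
$$b_r=b(x,a_r),\quad t_r=t(x,a_r),\quad\delta_r=\delta(a_r,t_r),\quad a_{r+1}=b_r+1,$$
until $a_R=J+1$. Lemma 3 inductively supplies points $v_r\in\mathcal N(a_r,v_{r-1},t_r)$ with $d(x,v_r)\le4\rho_{b_r}$.

To describe $v_r$, write for each $i\le r$ the integers $a_i$ and $t_i$ in unary, followed by the position of $v_i$ in its set in binary. The description has length at most
$$C\Big(a_r^2+\sum_{i\le r}\mu_{a_i}\delta_i\Big),\tag{9}$$
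and it can be read without knowing $x$.

List all binary strings in order of length. Let $z_n$ be the point described by the $n$th string, or $v_{-1}$ if that string is invalid. This defines one codebook $Z$ for all signals.

For the signal $x$, use the chain $k_r=\kappa_{a_r}$. By (7), $d(x,v_r)\le36\varepsilon_{k_{r+1}-1}$. Hence (9), with a larger constant, bounds $\ell_Z(x,36\varepsilon_{k_{r+1}-1})$. The $\mu_j$ at least double, so the cost of the chain is at most
$$R\eta^2+C\sum_r\frac{a_r^2}{2^{a_r}}+C\sum_i\delta_i\sum_{r\ge i}\frac{\mu_{a_i}}{\mu_{a_r}}\ \le\ 256R\theta+C+C\sum_r\delta_r.\tag{10}$$

Every step except the last satisfies $\varphi_{a_r-2}(x)-\varphi_{b_r+1}(x)\ge\theta$, by the choice of its endpoint. The intervals $[a_r,b_r]$ are disjoint, so each decrement $\varphi_{j-1}-\varphi_j$ appears in at most three of these differences. Thus $(R-1)\theta\le3B$.

The long steps contribute at most $R\theta$ to $\sum_r\delta_r$. A short step has $\delta_r\le\varphi_{a_r-2}(x)-\varphi_{a_r}(x)+1/\mu_{a_r}$, so the short steps contribute at most $2B+2$. Since $B\ge1$, the cost (10) is at most $CB$ for every $x$. This proves (2). □

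## 5. Compressible signals

### 5.1. Setup and results

Fix $0<p<1$ and put $s=1/p-1/2$. Let $x_n^*$ be the $n$th largest magnitude among the entries of $x\in\mathbb R^N$. We consider, in the Euclidean metric,
$$\mathcal W_p=\{x:\ x_n^*\le n^{-1/p}\text{ for all }n\},\qquad\mathcal B_p=\{x:\ \|x\|_p\le1\}\subset\mathcal W_p.$$
Throughout this section $N\ge M^2$, and $L=M/\log N$ exceeds a constant depending on $p$. The error curve is
$$\varepsilon_m=\left(\frac{\lambda\log N}m\right)^s,\qquad1\le\lambda\le\sqrt L.\tag{11}$$
Constant $\lambda$ gives the usual CS curve. A larger $\lambda$ allows proportionally more measurements for the same error. Constants may now depend on $p$, and $\asymp$ denotes equality up to such constants.

**Theorem 3.** *Under these assumptions the following hold.*

*(i) For every $\eta\in[0,1/2]$,*
$$B_\eta(\mathcal W_p,\varepsilon)\asymp1+\Big(\eta^2+\frac1\lambda\Big)\frac{\log L}{\log(2+\eta^2\lambda)}.\tag{12}$$

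*(ii) There are an absolute $\eta_0>0$ and a constant $\lambda_p$ with the following property. A Gaussian matrix followed by a finite-range uniform quantizer with $B=\lceil s\log L\rceil$ bits is uniformly $(\varepsilon,\eta_0)$-democratic on $\mathcal W_p$ for $\lambda=\lambda_p$. By (i), this bit depth is optimal up to a constant.*

*(iii) Fix $\lambda\ge1$ and $\eta\in(0,1/2]$, and let the constants and the lower limit on $L$ depend on them. Then*
$$B_0(\mathcal B_p,\varepsilon)\asymp1,\qquad B_\eta(\mathcal B_p,\varepsilon)\asymp\frac{\log L}{\log\log L}.$$

Part (i) shows that a $B$-bit system must have $2+\lambda\ge L^{c\eta^2/B}$. Part (iii) exhibits a class on which weak democracy is free and strong democracy is not.

### 5.2. The optimal bit depth

**Proof of (i).** By Theorem 1 it suffices to estimate (1) with $\tau=\eta^2$.

*Upper bound.* Let $Z$ list the vectors of the class with entries in $N^{-s-1}\mathbb Z$, in order of increasing support size. At most $N^{Ck}$ of them are $k$-sparse. Rounding toward zero preserves the class and causes an error of at most $N^{-s-1/2}\le\varepsilon_M/2$. With $\sigma_k=\|x-x_k\|_2$, we obtain
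$$\ell_Z(x,\varepsilon_m)\le C\log N\cdot\#\{k\ge0:\ \sigma_k>\varepsilon_m/2\}.\tag{13}$$

On $\mathcal W_p$ we have $\sigma_k\le C(k+1)^{-s}$. Hence $\ell_Z(x,\varepsilon_m)\le Cm/\lambda$, and it vanishes for $m<c\lambda\log N$. Cover that initial range by one link. Then use links of ratio $q=\lceil2+\tau\lambda\rceil$. There are at most $C\log L/\log q$ of them, and each costs at most $\tau+Cq/\lambda\le C(\tau+1/\lambda)$.

*Lower bound.* Let $J=\lfloor\log L\rfloor$, and take $J$ disjoint blocks of $\lfloor N/J\rfloor$ coordinates. For $k<n$, a set of size $n$ has at least $(n/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections are smaller than $k/2$ [17, Lemma 10.12]. Since $N\ge M^2$, block $j$ contains such a family with $k=2^j$ and at least $N^{2^j/8}$ members.

For each $j\le J$, choose a member uniformly at random and give $x$ the value $2^{-(j+1)/p}$ on it. Set all other entries to zero. Then $x\in\mathcal W_p$. Signals with different choices in block $j$ are more than $2t_j$ apart, where $t_j=2^{-1-1/p-js}$. For any codebook, therefore,
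$$\mathbb P\Big(\ell_Z(x,t_j)\le\frac{2^j\log N}{16}\Big)\le N^{2^j/16}N^{-2^j/8}.$$
These probabilities sum to less than one. Fix an $x$ for which none of the events occurs.

The inequality $36\varepsilon_m\le t_j$ is equivalent to $2^j\le cm/(\lambda\log N)$ for a suitable $c<1$. Taking the largest such $j$ gives
$$\ell_Z(x,36\varepsilon_m)\ge cm/\lambda\qquad\text{for }\ m_0:=C\lambda\log N\le m\le M.$$
So a link with $k_{r+1}-1\ge m_0$ and ratio $q=k_{r+1}/k_r$ costs at least $c(\tau+q/\lambda)$.

For $u\ge0$ and $q\ge1$,
$$u+q\ge\frac{(1+u)\log q}{2\log(2+u)}.$$
This is clear when $q\le(2+u)^2$, and otherwise it follows from $q\ge(2+u)\sqrt q$. Apply it with $u=\tau\lambda$ and sum over the links just described. Their ratios have product at least $M/(m_0+1)\ge L^{1/4}$, which gives (12). □

The bound $\ell_Z(x,\varepsilon_m)\le Cm/\lambda$ shows that an *ordered* stream achieves (11) with $O(1)$ bits per word, by sending the descriptions for $m=2,4,8,\dots$ in turn. The logarithm in (12) is thus due to democracy.

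**Proof of (iii).** The test signals above have $\|x\|_p^p=J/2$, so $J^{-1/p}x\in\mathcal B_p$. This rescaling has the effect of replacing $\lambda$ by $\lambda J^{1/(ps)}\le\sqrt L$. The preceding argument then gives $B_\eta\ge c\log L/\log\log L$.

For the upper bounds let $x\in\mathcal B_p$. From $\sigma_{2^j}^2\le\sum_{i\ge j}2^i(x^*_{2^i})^2$ we get
$$\sum_j(2^{js}\sigma_{2^j})^p\le\sum_j2^{j(1-p/2)}\sum_{i\ge j}2^{ip/2}(x^*_{2^i})^p\le C\sum_i2^i(x^*_{2^i})^p\le C.$$
Since $1/s\ge p$, it follows that $\sum_{k\ge0}\sigma_k^{1/s}\le C$.

Put $u_i=\lfloor M/2^i\rfloor$, and let $\alpha_i=\ell_Z(x,\varepsilon_{u_i})/u_i$ when $u_i\ge1$. By (13),
$$\sum_i\alpha_i\le C\log N\sum_k\ \sum_{i:\ \varepsilon_{u_i}<2\sigma_k}\frac1{u_i}\le C\sum_k\sigma_k^{1/s}\le C.$$
The link from $u_{i+w}+1$ to $u_i+1$ costs at most $\tau+2^w\alpha_i$. Taking $w=1$ throughout gives $\Lambda_0\le C$.

For $\tau=\eta^2$, note that $\alpha_i=0$ for $i\ge J+C$, so one link covers all of those scales. Group the remaining scales into blocks of length $w=\lfloor\frac12\log J\rfloor$. If the first index of a block has $\alpha_i\le J^{-1/2}$, cover the block by one link, at cost at most $2$. There are at most $C\sqrt J$ other blocks, and in those we use one link per scale. The total cost is at most $C(J/w+w\sqrt J)\le CJ/\log J$. Theorem 1 completes the proof. □

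### 5.3. Saturation rejection is order-optimal

**Proof of (ii).** We follow the saturation rejection argument of [1]. Let $\Phi$ be an $M\times N$ matrix with independent standard Gaussian entries, and let $\Phi^\Gamma$ consist of the rows indexed by $\Gamma$. Put $K_m=\lfloor c_1m/(2\log N)\rfloor$.

Choose $\eta_0\le1/4$ so that, for every $m$, the set $[m]$ has at most $e^{c_2m/4}$ subsets of size at least $(1-2\eta_0)m$. Apply (F1) and a union bound to all these subsets $\Gamma$ and all $m$ with $K_m\ge1$. Since $N$ is large, with probability at least $3/4$ every $\Phi^\Gamma/\sqrt{|\Gamma|}$ has the RIP of order $2K_m$ with constant $1/3$. We work on this event.

Let $\zeta=\sum_{n\ge1}n^{-1/p}$ and $G=4\zeta/\sqrt{\eta_0}$. Quantize with $2^B$ bins of width $\Delta=2^{1-B}G$ covering $[-G,G]$, and assign inputs outside this range to the outermost bins.

If $K_m\ge1$, the columns of $\Phi^{[m]}$ have norm at most $2\sqrt m$. Hence $\|\Phi^{[m]}x\|_2\le2\zeta\sqrt m$ for $x\in\mathcal W_p$, and at most $\eta_0m$ measurements have magnitude $G/2$ or more. As $B\ge2$, only these can fall in an outermost bin.

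The decoder discards the measurements in the outermost bins. After the adversary's deletions, at least $(1-2\eta_0)m$ remain, each with error at most $\Delta/2$. By (F2),
$$\|\hat x-x\|_2\le C(\Delta+K_m^{-s})\le C\Big(\frac{\log N}m\Big)^s,$$
because $\Delta\le2GL^{-s}$ and $m\le M$. If $K_m=0$, the estimate $\hat x=0$ obeys the same final bound. Moving $\hat x$ to a nearest point of $\mathcal W_p$ at most doubles the error. This is (11) with a constant $\lambda_p$. □

## 6. Discussion

Democracy has two costs. Information must be repeated so that small sets of measurements contain it, which gives the term $\ell/k$. Each level of quality must also occupy enough of the measurements that an adversary cannot remove it, which gives the term $\eta^2$. Theorem 1 shows that, in the model of Definition 1 and up to constants, there are no other costs and neither can be avoided. In the regime of Section 5, the bit depth of ordinary quantized CS on weak $\ell_p$ balls is what these costs demand.

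Several questions remain open. The encoders of Section 3 are nonlinear and depend on the signal class, and their decoders are not efficient in general. We do not know whether linear measurements with scalar quantization attain the smaller bit depths of Theorem 3(iii). Our lower bound uses the requirement that the whole error curve hold on one event; we have not proved it for a separate guarantee at each $m$. Finally, when an adversary selects the entire received set, Theorem 2(ii) leaves an additive gap of order $\log^2M$.

## References

[1] J. Laska, P. Boufounos, M. Davenport, R. Baraniuk, Democracy in action: Quantization, saturation, and compressive sensing, Appl. Comput. Harmon. Anal. 31 (2011) 429–443.

[2] E. Candès, T. Tao, Near-optimal signal recovery from random projections: Universal encoding strategies?, IEEE Trans. Inform. Theory 52 (2006) 5406–5425.

[3] V. Goyal, A. Fletcher, S. Rangan, Compressive sampling and lossy compression, IEEE Signal Process. Mag. 25 (2008) 48–56.

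[4] A. Calderbank, I. Daubechies, The pros and cons of democracy, IEEE Trans. Inform. Theory 48 (2002) 1721–1725.

[5] D. Valsesia, G. Coluccia, E. Magli, Graded quantization for multiple description coding of compressive measurements, arXiv:1503.08696, 2015.

[6] A. Albanese, J. Blömer, J. Edmonds, M. Luby, M. Sudan, Priority encoding transmission, IEEE Trans. Inform. Theory 42 (1996) 1737–1744.

[7] R. Yeung, Z. Zhang, On symmetrical multilevel diversity coding, IEEE Trans. Inform. Theory 45 (1999) 609–621.

[8] C. Tian, S. Mohajer, S. Diggavi, Approximating the Gaussian multiple description rate region under symmetric distortion constraints, IEEE Trans. Inform. Theory 55 (2009) 3869–3891.

[9] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008) 253–263.

[10] E. Candès, The restricted isometry property and its implications for compressed sensing, C. R. Acad. Sci. Paris, Sér. I 346 (2008) 589–592.

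[11] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32 (1986) 445–446.

[12] M. Talagrand, Upper and Lower Bounds for Stochastic Processes, Springer, 2014.

[13] Y. Chu, M. Raginsky, Majorizing measures, codes, and information, in: Proc. IEEE Int. Symp. Inform. Theory (ISIT), 2023.

[14] T. Cover, Broadcast channels, IEEE Trans. Inform. Theory 18 (1972) 2–14.

[15] Y. Plan, R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach, IEEE Trans. Inform. Theory 59 (2013) 482–494.

[16] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385–403.

[17] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.
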